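# Sharp Asymptotics for the Uniform Process Clustering Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform process is a prior over partitions in which a new observation is equally likely to join each existing cluster. Wallach, Jensen, Dicker and Heller proved that $N$ observations form asymptotically $\sqrt{2\theta N}$ clusters on average. They also conjectured that the mean number of clusters of each size tends to $\theta$. We extend their theorem to an expansion, to all orders, of the cumulant generating function of the number of clusters. This gives complete expansions of all cumulants and sharp large deviation probabilities. The proof rests on an exact property: for every $N$ and $\theta$, the number of clusters is distributed as a sum of independent Bernoulli variables. We also prove the conjecture and find its exact range of validity. Finally, we show that the counts of clusters of sizes $1,\dots,b$ approach independent Poisson variables in total variation if and only if $(\sqrt{2N/\theta}-b)/N^{1/3}\to\infty$, and we compute the limiting distance throughout the critical window.

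## 1 Introduction

A nonparametric Bayesian clustering model leaves the number of clusters open, but its prior still determines how many clusters are plausible and how large they should be. For the Dirichlet and Pitman-Yor processes these assumptions are understood in great detail (Arratia et al., 2003; Pitman, 2006). Both priors favor clusters that are already large. The *uniform process*, used for DNA motif clustering by Qin et al. (2003) and Jensen and Liu (2008), removes this preference.

Wallach et al. (2010) began the study of its clustering characteristics. They proved that the number of clusters $K_N$ satisfies $\mathbb E K_N\sim\sqrt{2\theta N}$, and their simulations led them to conjecture that the expected number of clusters of any given size tends to $\theta$. More is known about $K_N$ from the literature on Pólya urns. Janson (2006, 2024) obtained a normal limit and almost sure convergence, and Monsellato (2011) gave an exact formula and tail bounds for $\theta=1$. These results do not give the lower-order terms of the moments or the sharp asymptotics of unlikely values of $K_N$, and they do not address cluster sizes.

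In this paper, we answer these questions. After recalling the three priors (section 2), we give a complete asymptotic expansion for $K_N$ and a sharp Poisson approximation for the cluster sizes (section 3). We then give results that hold at every sample size, including the Bernoulli representation on which the expansion depends (section 4). All proofs are in the supplementary materials that follow the references.

## 2 Predictive Probabilities

Suppose that $N$ observations occupy $K$ clusters, of sizes $N_1,\dots,N_K$. Each prior is a rule for placing the next observation, and each has a concentration parameter $\theta>0$.

### 2.1 Dirichlet and Pitman-Yor Processes

The Pitman-Yor process with discount $0\le\alpha<1$ selects cluster $k$ with probability $(N_k-\alpha)/(N+\theta)$ and a new cluster with probability $(\theta+K\alpha)/(N+\theta)$. The Dirichlet process is the case $\alpha=0$.

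### 2.2 Uniform Process

The uniform process starts with no clusters and uses the rule
$$
P(\text{cluster }k)=\frac1{K+\theta}\quad(1\le k\le K),\qquad P(\text{new cluster})=\frac{\theta}{K+\theta}. \tag{1}
$$
Its partitions are not exchangeable, so the theory of exchangeable partitions does not apply to it.

## 3 Asymptotic Behavior

Let $H_{M,N}$ be the number of clusters of size $M$ among $N$ observations, so that $K_N=\sum_M H_{M,N}$. In this section $\theta$ is fixed and $N\to\infty$. We first recall the results for the two exchangeable priors, which serve as benchmarks.

### 3.1 Dirichlet Process

Here $K_N$ is a sum of independent Bernoulli variables with means $\theta/(n-1+\theta)$, $n\le N$. Its mean and variance are both asymptotic to $\theta\log N$. The counts $(H_{M,N})_{M\le b}$ approach independent Poisson variables with means $\theta/M$ in total variation if and only if $b=o(N)$ (Arratia et al., 1992, 2003).

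### 3.2 Pitman-Yor Process

For $0<\alpha<1$, the ratio $K_N/N^\alpha$ has a nondegenerate random limit. Each $H_{M,N}/N^\alpha$ converges to a constant multiple of that limit (Pitman, 2006).

### 3.3 Uniform Process: Number of Clusters

From now on the prior is (1). The theorem of Wallach et al. (2010) is
$$
\mathbb E K_N\sim\mu,\qquad\text{where }\ \mu=\sqrt{2\theta N}. \tag{2}
$$
The pair $(\theta,K_N)$ is a triangular urn whose replacement matrix has zero diagonal. Hence $K_N$ is asymptotically normal (Janson, 2006, Theorem 1.5), and $K_N/\sqrt N$ converges almost surely (Janson, 2024, Theorem 1.8). For $\theta=1$, Monsellato (2011) wrote $P(K_N=k)$ as an alternating sum and derived exponential upper bounds for the tails. (The expression $(\sqrt{1+8N}-1)/2$ given there for the mean is only an approximation, as $\mathbb EK_2=3/2$ shows.)

On the strip $\Omega=\{s\in\mathbb C:|\operatorname{Im}s|<\pi\}$, define
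$$
w(s)=s\sqrt{\frac{2(e^s-1-s)}{s^2}},\qquad A(s)=\log\frac{e^s-1}{w(s)}-\frac\theta2\,(e^s-1+s).
$$
Both functions are analytic on $\Omega$, with branches fixed by $w'(0)=1$ and $A(0)=0$. Our main result is the following.

**Theorem 1.** *The function $\Lambda_N(s)=\log\mathbb E e^{sK_N}$ is analytic on $\Omega$. There are polynomials $P_1,P_2,\dots$, depending only on $\theta$, such that for every $R\ge1$,*
$$
\Lambda_N(s)=\mu\,w(s)+A(s)+\sum_{r=1}^{R-1}\frac{P_r(w(s))}{\mu^r}+O(\mu^{-R}) \tag{3}
$$
*uniformly on compact subsets of $\Omega$. They satisfy $P_r(-w)=(-1)^rP_r(w)$, and*
$$
P_1(w)=\gamma w+\frac{\theta^2w^3}{24},\qquad \gamma=\frac{6\theta^2-3\theta+1}{12}.
$$

The proof gives a finite procedure for computing each $P_r$. Result (2) is the first term of the first derivative of (3) at $s=0$.

**Corollary 2.** *Every cumulant of $K_N$ has a complete expansion in powers of $N^{-1/2}$, obtained by differentiating (3) termwise at $0$. In particular,*
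$$
\mathbb E K_N=\sqrt{2\theta N}+\frac13-\theta+\frac{6\theta^2-3\theta+1}{12\sqrt{2\theta N}}+O(N^{-3/2}), \tag{4}
$$
$$
\operatorname{Var}K_N=\frac{\sqrt{2\theta N}}3+\frac1{18}-\frac\theta2+\frac{6\theta^2-3\theta+1}{36\sqrt{2\theta N}}+O(N^{-1}).
$$

Because (3) holds along the whole real axis, it also determines individual probabilities far from the mean.

**Corollary 3.** *Let $0<\varepsilon<1$. For each integer $k\in[\varepsilon\mu,\mu/\varepsilon]$, let $s$ be the unique real solution of $w'(s)=k/\mu$. Then, uniformly in such $k$,*
$$
P(K_N=k)=\frac{\exp\{\mu w(s)-ks+A(s)\}}{\sqrt{2\pi\mu\,w''(s)}}\,\bigl(1+O(N^{-1/2})\bigr).
$$

For $k=\mu+O(\sqrt\mu)$, this is a local form of Janson's normal limit. For $k\sim c\mu$ with $c\ne1$, it gives a probability of order $e^{-\Theta(\sqrt N)}$ with vanishing relative error.

### 3.4 Uniform Process: Distribution of Cluster Sizes

Write $\tau=\sqrt{2N/\theta}$, and let $\Phi$ be the standard normal distribution function. The next theorem proves the conjecture in equation (10) of Wallach et al. (2010).

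**Theorem 4.** *As $N\to\infty$,*
$$
\sup_{M\ge1}\left|\,\mathbb E H_{M,N}-\theta\,\Phi\!\left(\frac{\tau-M}{\sqrt{\tau(1+1/(3\theta))}}\right)\right|\longrightarrow0 .
$$
*Thus, for $M=M_N$, we have $\mathbb EH_{M,N}\to\theta$ if and only if $(\tau-M)/N^{1/4}\to\infty$.*

We next consider the joint distribution. Let $Z_1,Z_2,\dots$ be independent Poisson variables with mean $\theta$. Let $d_N(b)$ be the total variation distance between the laws of $(H_{1,N},\dots,H_{b,N})$ and $(Z_1,\dots,Z_b)$. With $\varphi_v$ denoting the $N(0,v)$ density, set
$$
\rho_v(x)=\sum_{l\in\mathbb Z}\varphi_v(x+l),\qquad D(v)=\frac12\int_0^1|\rho_v(x)-1|\,dx,\qquad D(0)=1 .
$$
So $D(v)$ is the distance between a normal variable taken modulo one and a uniform variable.

**Theorem 5.** *As $N\to\infty$,*
$$
\sup_{b\ge1}\left|\,d_N(b)-D\!\left(\frac{\theta\,(\tau-b)_+^3}{3\tau^2}\right)\right|\longrightarrow0 .
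$$
*Thus, for $b=b_N$, we have $d_N(b)\to0$ if and only if $(\tau-b)/N^{1/3}\to\infty$.*

The two thresholds differ for an arithmetic reason. If $j\approx\theta(\tau-b)$ clusters are larger than $b$, then $j$ determines their total size to within about $(\tau-b)^{3/2}$. Changing $j$ by one changes that total by about $\tau$. When $\tau-b$ is of smaller order than $\tau^{2/3}$, the likely totals therefore form separated bands. All cluster sizes sum to $N$, so these bands can be detected from the smaller clusters.

### 3.5 Summary of Asymptotic Results

The uniform process and the Pitman-Yor process with $\alpha=1/2$ both produce on the order of $\sqrt N$ clusters. Under the latter, a fixed relative deviation from the mean has probability bounded away from zero. Under the uniform process it is exponentially unlikely in $\sqrt N$.

The uniform and Dirichlet processes both admit approximation by independent Poisson counts. For the Dirichlet process, the approximation covers clusters that hold a vanishing fraction of the observations. For the uniform process one may take $b\sim\tau$, and then $\sum_{M\le b}MZ_M/N\to1$ in probability. The approximation then covers clusters that hold almost all of the observations.

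## 4 Exact Comparisons: Finite $N$

### 4.1 Bernoulli Representation

Under the Dirichlet process, different observations open new clusters independently. Under (1) they do not, since each new cluster makes the next one less likely. Nevertheless, the law of $K_N$ has the same form.

**Theorem 6.** *For every $N\ge1$ and $\theta>0$, the polynomial $\mathbb Ez^{K_N}$ has $N$ distinct real zeros. Consequently $K_N$ has the law of $1+B_1+\dots+B_{N-1}$, where the $B_i$ are independent Bernoulli variables whose means depend on $N$ and $\theta$.*

The use of real zeros to derive limit laws goes back to Harper (1967) and is surveyed by Pitman (1997). The new point is that the zeros are real for this process.

### 4.2 Bounds Uniform in $\theta$

**Corollary 7.** *Let $\kappa=\sqrt{\theta^2+2\theta N}-\theta$. There is an absolute constant $C$ such that, for all $N\ge1$ and $\theta>0$,*
$$
0<\mathbb EK_N-\kappa<1,\qquad\left|\operatorname{Var}K_N-\frac{\kappa^2(2\kappa+3\theta)}{6(\kappa+\theta)^2}\right|\le C .
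$$
*If $\theta=\theta_N$ varies with $N$, then the standardized $K_N$ is asymptotically standard normal if and only if $\theta N\to\infty$ and $\theta/N^2\to0$.*

The corrections to (2) matter at realistic sample sizes. For $\theta=10$ and $N=1000$, a setting simulated by Wallach et al. (2010), formula (2) gives $141.42$. Corollary 7 places the true mean between $131.77$ and $132.78$, and (4) gives $132.09$. For $\theta=1$, direct calculation from (1) shows that (4) is accurate even for very small $N$:

| $N$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Exact mean | 1.500 | 1.917 | 2.278 | 2.600 |
| Formula (4) | 1.500 | 1.919 | 2.280 | 2.601 |
| Formula (2) | 2.000 | 2.449 | 2.828 | 3.162 |

## 5 Discussion

Although it is not exchangeable, the uniform process shares two properties that make the Dirichlet process tractable. Its number of clusters is distributed as a sum of independent Bernoulli variables, and its size counts are approximately independent and Poisson. The first property leads to expansions of all orders and to bounds that can be used to choose $\theta$ at any sample size. The second holds up to a window of width $N^{1/3}$ below the size $\sqrt{2N/\theta}$, while the mean counts remain flat up to a narrower window of width $N^{1/4}$.

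The results of section 3 are for fixed $\theta$, and we have not obtained rates of convergence in Theorems 4 and 5. All of our results concern the prior. Their consequences for posterior inference remain to be studied.

---

# Supplementary Materials

## A Proofs for Finite $N$

### A.1 Proof of Theorem 6

Let $F_N(z)=\mathbb Ez^{K_N}$ and $G_N(z)=\mathbb E[z^{K_N}/(K_N+\theta)]$, with $K_0=0$. By (1),
$$
F_N=zG_N'+\theta G_N,\qquad F_{N+1}=zG_N'+\theta zG_N .
$$
Define
$$
f_N(z)=\frac{e^{\theta z}}{1-z}F_N(z),\qquad \mathcal D=\frac z{1-z}\frac d{dz}.
$$
The two identities become $f_N=(\mathcal D+\theta)(e^{\theta z}G_N)$ and $f_{N+1}=\mathcal D(e^{\theta z}G_N)$. Therefore
$$
(\mathcal D+\theta)f_{N+1}=\mathcal Df_N,\qquad f_0(z)=\frac{e^{\theta z}}{1-z}. \tag{5}
$$

We now write $f_N$ as an $N$th derivative and apply Rolle's theorem, as one does with the Rodrigues formulas for orthogonal polynomials. The substitution $y=\log(-z)-z$ maps $z\in(-\infty,0)$ bijectively onto $y\in\mathbb R$ and turns $\mathcal D$ into $d/dy$.

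Let $\mathcal C$ be the class of bounded smooth functions of $y$ whose derivatives of all positive orders vanish at $\pm\infty$. For $r\ge1$, the function $\mathcal D^rf_0$ is $ze^{\theta z}$ times a rational function whose only finite pole is $z=1$. Hence $f_0\in\mathcal C$.

By dominated convergence, the operator
$$
(\mathcal Ra)(y)=\int_0^\infty e^{-\theta u}a(y-u)\,du
$$
preserves $\mathcal C$ and commutes with $\mathcal D$. Moreover, $\mathcal Ra$ is the only bounded solution $f$ of $(\mathcal D+\theta)f=a$, because $e^{-\theta y}$ is unbounded. Each $f_N$ is bounded on $z<0$. So (5) gives, by induction,
$$
f_N=\mathcal D^Na,\qquad\text{where } a=\mathcal R^Nf_0\in\mathcal C .
$$

Suppose that $r\ge1$ and that $\mathcal D^ra$ has at least $r-1$ distinct real zeros. It also vanishes at $\pm\infty$, so Rolle's theorem gives $\mathcal D^{r+1}a$ at least $r$ distinct real zeros. Starting from $r=1$, we conclude that $F_N$ has $N-1$ distinct negative zeros $-x_1,\dots,-x_{N-1}$.

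Since $F_N$ has degree $N$, with $F_N(0)=0$ and $F_N(1)=1$, it follows that
$$
F_N(z)=z\prod_{i=1}^{N-1}(1-p_i+p_iz),\qquad p_i=\frac1{1+x_i}\in(0,1). \tag{6}
$$
This proves the theorem. ∎

### A.2 Proof of Corollary 7

Write $m=\mathbb EK_N$, $X=K_N-m$ and $V=\mathbb EX^2$. By (6),
$$
V\le m-1,\qquad|\mathbb EX^3|\le V,\qquad\operatorname{Var}(X^2)\le V+2V^2. \tag{7}
$$
Let $Q(k)=k(k-1)/2+\theta k$, so that $Q(k+1)-Q(k)=k+\theta$. Then $Q(K_n)-\theta n$ is a martingale, and its next increment has conditional variance $\theta K_n$. Since $\kappa^2+2\theta\kappa=2\theta N$, the identity $\mathbb EQ(K_N)=\theta N$ can be written
$$
(m-\kappa)(m+\kappa+2\theta)=m-V .
$$
The right side lies in $[1,m]$, so $0<m-\kappa<1$.

For the variance, put $\ell=\kappa+\theta$ and $\sigma^2=(\kappa^3/3+\theta\kappa^2/2)/\ell^2$. Both $V$ and $\sigma^2$ lie in $[0,\kappa]$, so we may assume $\ell\ge1$. All implied constants below are absolute.

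We have $Q(K_N)=Q(m)+(m+\theta-\frac12)X+\frac12X^2$ and $|m+\theta-\frac12-\ell|<\frac12$. So (7) gives
$$
\operatorname{Var}Q(K_N)=\ell^2V+O(\ell^2).
$$
On the other hand, the martingale and the bound on the mean give
$$
\operatorname{Var}Q(K_N)=\theta\sum_{n<N}\mathbb EK_n=\theta\int_0^N\!\bigl(\sqrt{\theta^2+2\theta x}-\theta\bigr)dx+O(\theta N+\theta\kappa)=\ell^2\sigma^2+O(\ell^2).
$$
Hence $V=\sigma^2+O(1)$.

A sum of independent Bernoulli variables is asymptotically normal when $V\to\infty$, by Lyapunov's theorem. If $V$ is bounded along a subsequence, then by Chebyshev's inequality $K_N$ has an atom of mass bounded away from zero, which excludes a normal limit. Finally,
$$
\sigma^2\asymp\kappa^2/\ell\asymp\min\{\sqrt{\theta N},\,N^2/\theta\},
$$
which gives the stated criterion. ∎

## B Proofs for the Number of Clusters

From here on, constants may depend on $\theta$, and $c$ denotes a positive constant.

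### B.1 Proof of Theorem 1

We first prove (3) on a segment of the negative axis, where $F_N(e^s)$ is a series of positive terms. Theorem 6 then lets us extend it to $\Omega$.

*Step 1: analyticity and a rough bound.* The functions
$$
\frac{e^s-1}s=\int_0^1e^{su}\,du,\qquad\frac{2(e^s-1-s)}{s^2}=2\int_0^1(1-u)e^{su}\,du
$$
are positive for real $s$ and have nonzero imaginary part elsewhere in $\Omega$. Hence $w$ and $A$ are analytic on $\Omega$.

If $s$ ranges over a compact subset of $\Omega$ and $p\in[0,1]$, then $1-p+pe^s$ stays in a compact subset of $\mathbb C\setminus(-\infty,0]$. Its principal logarithm is therefore analytic in $s$ and is $O(p)$. By (6) and Corollary 7, $\Lambda_N$ is analytic on $\Omega$, and
$$
\Lambda_N(s)=O(\mathbb EK_N)=O(\mu)\quad\text{uniformly on compact subsets of }\Omega. \tag{8}
$$

*Step 2: an exact series.* Let $u=ze^{-z}$, so that $\mathcal D=u\,d/du$. A classical consequence of Lagrange inversion (Graham et al., 1994, section 5.4) is that, for $z$ near $0$,
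$$
\frac{e^{\theta z}}{1-z}=\sum_{j\ge0}\frac{(j+\theta)^j}{j!}u^j .
$$
Each step of (5) multiplies the coefficient of $u^j$ by $q_j=j/(j+\theta)$. So for $N\ge1$,
$$
F_N(z)=(1-z)e^{-\theta z}\sum_{j\ge1}q_j^N\,\frac{(j+\theta)^j}{j!}\,(ze^{-z})^j .
$$
The series converges for $|u|<1/e$. By analytic continuation, the identity holds for $0\le z<1$.

Now take $z=e^s$ with $s\in[-2,-1]$, and put $\omega=-w(s)>0$. Then $ze^{-z}=e^{-1-\omega^2/2}$. Writing $x=j+\theta/2$ and $t_j=(j+\theta)^je^{-j-\theta}/j!$, we obtain
$$
F_N(e^s)=\omega\,e^{A(s)}\sum_{j\ge1}q_j^N\,t_j\,e^{-\omega^2x/2}. \tag{9}
$$

*Step 3: expansion on the segment.* All estimates in this step are uniform in $s\in[-2,-1]$. We have
$$
q_j^N=\exp\Bigl(-2N\operatorname{artanh}\frac\theta{2x}\Bigr)=\exp\Bigl(-\frac{\mu^2}{2x}-\frac{\mu^2}{x^3}\Bigl(\frac{\theta^2}{24}+\cdots\Bigr)\Bigr),
$$
where the inner bracket is a power series in $x^{-2}$ with positive coefficients. Also $t_j\le1$, and Stirling's series gives a complete expansion in powers of $1/x$:
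$$
t_j=(2\pi x)^{-1/2}\bigl(1-\gamma/x+\cdots\bigr).
$$
For $x>0$, define
$$
g(x)=\frac1{\sqrt{2\pi x}}\exp\Bigl(-\frac{\mu^2}{2x}-\frac{\omega^2x}2\Bigr)=\frac{e^{-\mu\omega}}{\sqrt{2\pi x}}\exp\Bigl(-\frac{(\mu-\omega x)^2}{2x}\Bigr).
$$

Outside the window $\mu/(2\omega)\le x\le2\mu/\omega$, we have $(\mu-\omega x)^2/(2x)\ge c(\mu+x)$. These $x$ therefore contribute $O(e^{-\mu\omega-c\mu})$ to the sum in (9). The same is true for the sum of $x^{-k}g(x)$ over positive $x\in\theta/2+\mathbb Z$, for each fixed $k\ge0$.

Inside the window, $1/x$ and $\mu^2/x^3$ are both $O(1/\mu)$. There the summand in (9) equals
$$
g(x)\Bigl[\sum_{i+l<R}c_{il}\,x^{-i}(\mu^2/x^3)^l+O(\mu^{-R})\Bigr]. \tag{10}
$$
The constants $c_{il}$, for $i,l\ge0$, depend only on $\theta$. The first are $c_{00}=1$, $c_{10}=-\gamma$ and $c_{01}=-\theta^2/24$.

Differentiating the standard integral $\int_0^\infty g(x)\,dx=e^{-\mu\omega}/\omega$ in $\mu$ gives
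$$
\int_0^\infty x^{-k}g(x)\,dx=\frac1\omega\Bigl(-\frac1\mu\frac\partial{\partial\mu}\Bigr)^ke^{-\mu\omega}=\frac{e^{-\mu\omega}}{\omega}\,\mu^{-2k}Q_k(\mu\omega), \tag{11}
$$
where $Q_k$ is a monic polynomial of degree $k$. This formula also holds for complex $\omega$ with $|\arg\omega|<\pi/4$.

Extended by zero to $x\le0$, the function $x^{-k}g(x)$ is a Schwartz function. Its Fourier transform at $2\pi n$ is (11) with $\omega$ replaced by $\omega_n=(\omega^2+4\pi \mathrm in)^{1/2}$, and $\operatorname{Re}\omega_n\ge\omega+c\sqrt{|n|}$ for integers $n$. By Poisson summation, its sum over $\theta/2+\mathbb Z$ equals (11) up to an error $O(e^{-\mu\omega-c\mu})$.

Combining this with (9) and (10) yields
$$
F_N(e^s)=e^{\mu w+A(s)}\Bigl[\sum_{i+l<R}c_{il}\,\mu^{-2i-4l}\,Q_{i+3l}(-\mu w)+O(\mu^{-R})\Bigr]. \tag{12}
$$
The $(i,l)$ term is a linear combination of monomials $w^d\mu^{-r}$ with $r\ge i+l$ and $d\equiv r\pmod 2$. The bracket begins
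$$
1+\mu^{-1}\bigl(\gamma w+\theta^2w^3/24\bigr)+\cdots.
$$
Taking logarithms in (12) defines the polynomials $P_r$, with the stated parity and the stated $P_1$. This proves (3) on $[-2,-1]$ for every $R$.

*Step 4: extension to the strip.* We use harmonic measure in a zero-free region; see Michelen and Sahasrabudhe (2019) for a related use in normal approximation.

Let $\mathcal K\subset\Omega$ be compact. Choose an open rectangle $U\supset\mathcal K\cup[-2,-1]$ with closure in $\Omega$. The two-constants theorem (Ransford, 1995, section 4.3), applied to $U\setminus[-2,-1]$, gives an $\eta\in(0,1]$ with the following property. If $f$ is analytic near $\overline U$, with $|f|\le M_1$ on $U$ and $|f|\le M_0\le M_1$ on $[-2,-1]$, then
$$
|f|\le M_0^\eta M_1^{1-\eta}\quad\text{on }\mathcal K .
$$
The constant $\eta$ depends only on $\mathcal K$ and $U$.

Let $E_R(s)$ be the remainder in (3). It is $O(\mu)$ on $U$ by (8), and $O(\mu^{-R})$ on $[-2,-1]$ by Step 3. Hence $E_R=O(\mu^{1-\eta(R+1)})$ on $\mathcal K$, for every $R$.

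Given $R$, choose $R'\ge R$ with $1-\eta(R'+1)\le-R$. Then, on $\mathcal K$,
$$
E_R=E_{R'}+\sum_{r=R}^{R'-1}P_r(w)\mu^{-r}=O(\mu^{-R}).
$$
This proves the theorem. ∎

### B.2 Proof of Corollary 2

Cauchy's estimates allow (3) to be differentiated at $0$ any number of times. We have
$$
w(s)=s+\frac{s^2}6+\frac{s^3}{36}+O(s^4),\qquad A(s)=\Bigl(\frac13-\theta\Bigr)s+\Bigl(\frac1{36}-\frac\theta4\Bigr)s^2+O(s^3).
$$
These give the displayed coefficients. The mean has no term in $\mu^{-2}$ because $P_2$ is even. ∎

### B.3 Proof of Corollary 3

Differentiating $w^2=2(e^s-1-s)$ gives, for real $s$,
$$
w'=\frac{e^s-1}{w},\qquad w''=\frac{2e^s(\sinh s-s)}{w^3}>0,
$$
with $w''(0)=1/3$. So $w'$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and the solution $s$ stays in a compact set.

We follow the usual saddle point argument for precise deviations (see Féray et al., 2016). By Cauchy's formula,
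$$
P(K_N=k)=\frac1{2\pi}\int_{-\pi}^\pi F_N(e^{s+\mathrm iu})\,e^{-k(s+\mathrm iu)}\,du .
$$
Apply the identity $|1-p+pe^{\mathrm iu}|^2=1-2p(1-p)(1-\cos u)$ to the tilted means $p_ie^s/(1-p_i+p_ie^s)$. By (6), this gives
$$
|F_N(e^{s+\mathrm iu})|\le F_N(e^s)\exp\{-\Lambda_N''(s)(1-\cos u)\}.
$$
By Theorem 1, $\Lambda_N''(s)\sim\mu w''(s)$. So the range $|u|>\mu^{-2/5}$ contributes $O(F_N(e^s)e^{-c\mu^{1/5}})$, which is negligible.

On the remaining range, (3) shows that the integrand is
$$
e^{\mu w(s)-ks+A(s)}\,e^{-\mu w''(s)u^2/2}\Bigl[1+\mathrm iA'(s)u-\tfrac{\mathrm i}6\mu w'''(s)u^3+O\bigl(\mu^{-1}+u^2+\mu u^4+\mu^2u^6\bigr)\Bigr].
$$
The odd terms integrate to zero, and the last term gives a relative error $O(1/\mu)$. ∎

## C Proofs for the Cluster Sizes

### C.1 Continuous Time

We use an embedding of the kind introduced by Athreya and Karlin (1968) and applied to triangular urns by Janson (2006). Clusters of size one are created at the times of a Poisson process of rate $\theta$. Each cluster then gains observations at rate one, independently of the others.

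Let $H_m(t)$ be the number of clusters of size $m$ at time $t$, and put
$$
K(t)=\sum_mH_m(t),\qquad S(t)=\sum_mmH_m(t),\qquad T_n=\inf\{t:S(t)=n\}.
$$
The jump chain follows (1), so we may take $\boldsymbol H_n=(H_{m,n})_m$ to be $\boldsymbol H(T_n)$. The jump rate is $K(t)+\theta$. Hence, for $n\ge0$ and nonnegative $\psi$,
$$
\mathbb E\,\psi(\boldsymbol H_n,T_{n+1})=\int_0^\infty\mathbb E\bigl[(K(t)+\theta)\,\psi(\boldsymbol H(t),t)\,\mathbf 1\{S(t)=n\}\bigr]dt. \tag{13}
$$

By the marking theorem, for fixed $t$ the $H_m(t)$ are independent Poisson variables, with means
$$
\lambda_m(t)=\theta\int_0^t\frac{e^{-u}u^{m-1}}{(m-1)!}\,du=\theta P(\Gamma_m\le t)=\theta P(\Pi_t\ge m).
$$
Here $\Gamma_m$ is Gamma$(m,1)$ and $\Pi_t$ is Poisson with mean $t$.

The $r$th cumulant of $S(t)$ is $\sum_mm^r\lambda_m(t)=\theta t^{r+1}/(r+1)+O(t^r)$. So $S(t)$ is asymptotically normal, with mean $\theta t^2/2+O(t)$ and variance asymptotic to $\theta t^3/3$. Since $P(T_n\le t)=P(S(t)\ge n)$ and $N=\theta\tau^2/2$, it follows that
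$$
\frac{T_n-\tau}{\sqrt\tau}\Rightarrow N\Bigl(0,\frac1{3\theta}\Bigr)\qquad\text{whenever }n=N+O(\tau). \tag{14}
$$

### C.2 Proof of Theorem 4

A Poisson variable $X$ with mean $\lambda$ satisfies $\mathbb E[Xf(X)]=\lambda\,\mathbb Ef(X+1)$. For $M\le N$, this identity and two applications of (13) give
$$
\begin{aligned}
\mathbb EH_{M,N}&=\int_0^\infty\lambda_M(t)\,\mathbb E\bigl[(K(t)+1+\theta)\mathbf 1\{S(t)=N-M\}\bigr]dt\\
&=\mathbb E\Bigl[\Bigl(1+\frac1{K_{N-M}+\theta}\Bigr)\lambda_M(T_{N-M+1})\Bigr].
\end{aligned} \tag{15}
$$
Take $\Gamma_M$ independent of the process. Since $K_n\to\infty$ almost surely, (15) equals
$$
\theta P(\Gamma_M\le T_{N-M+1})+o(1)
$$
uniformly in $M\le2\tau$.

In this range it suffices to consider sequences along which $(\tau-M)/\sqrt\tau\to x\in[-\infty,\infty]$. If $x$ is finite, then $(\Gamma_M-M)/\sqrt\tau\Rightarrow N(0,1)$. By (14), the probability then tends to $\Phi\bigl(x/\sqrt{1+1/(3\theta)}\bigr)$. If $x$ is infinite, the same conclusion follows from (14) and the tightness of $(\Gamma_M-M)/\sqrt\tau$.

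For $2\tau<M\le N$, expression (15) is at most $(1+\theta)P(\Gamma_{\lceil2\tau\rceil}\le T_N)$, which tends to zero. For $M>N$ the count is zero. In both cases the normal term also tends to zero uniformly. ∎

### C.3 A Local Limit Lemma

Let $\phi$ be the centered bivariate normal density with variances $1$ and $1/3$ and covariance $1/2$.

**Lemma 8.** *Let $L\to\infty$. For each $L$, let $X_1,X_2,\dots$ be independent Poisson variables with means $\ell_m\le\theta$. Suppose that for every $\varepsilon\in(0,1)$,*
$$
\min_{m\le(1-\varepsilon)L}\ell_m\to\theta,\qquad\sum_{m>(1+\varepsilon)L}m^3\ell_m\to0 .
$$
*Put $J=\sum_mX_m$ and $Y=\sum_mmX_m$. Then, uniformly in integers $j$ and $y$,*
$$
\theta L^2\,P(J=j,Y=y)=\phi\Bigl(\frac{j-\mathbb EJ}{\sqrt{\theta L}},\frac{y-\mathbb EY}{\sqrt{\theta L^3}}\Bigr)+o(1),
$$
$$
\sqrt{\theta L^3}\,P(Y=y)=\varphi_{1/3}\Bigl(\frac{y-\mathbb EY}{\sqrt{\theta L^3}}\Bigr)+o(1).
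$$

*Proof.* The hypotheses give $\sum_mm^r\ell_m\sim\theta L^{r+1}/(r+1)$ for $0\le r\le3$. By Taylor expansion, the characteristic function of the centered and scaled pair converges pointwise to that of $\phi$.

At $(u_1,u_2)\in[-\pi,\pi]^2$, the characteristic function of $(J,Y)$ has modulus at most
$$
\exp\Bigl(-\frac\theta2\sum_{m=1}^n\bigl(1-\cos(u_1+mu_2)\bigr)\Bigr),\qquad n=\lfloor L/2\rfloor,
$$
for large $L$. There are two cases.

- If $|u_2|\ge1/n$, then $|\sum_{m\le n}e^{\mathrm imu_2}|=|\sin(nu_2/2)/\sin(u_2/2)|\le(1-c)n$. The modulus is then at most $e^{-cL}$.
- If $|u_2|<1/n$, then $|u_1+mu_2|\le\pi+1$ for $m\le n$. The sum in the exponent is then at least $c\sum_{m\le n}(u_1+mu_2)^2\ge c'(Lu_1^2+L^3u_2^2)$.

Fourier inversion and dominated convergence give the first claim. The same argument with $u_1=0$ gives the second. ∎

### C.4 Proof of Theorem 5

Put $\Delta=\tau-b$ and $v_N=\theta\Delta_+^3/(3\tau^2)$. In Steps 1–3 we assume that $v_N\to v\in(0,\infty)$, so that $\Delta\asymp\tau^{2/3}$.

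Let $W=\sum_{m\le b}mZ_m$. Lemma 8 applies to $W$, with $L=b$ and $\ell_m=\theta\mathbf 1\{m\le b\}$. In particular,
$$
\max_nP(W=n)=O(\tau^{-3/2}). \tag{16}
$$

*Step 1: the clusters larger than $b$.* Let
$$
J(t)=\sum_{m>b}H_m(t),\qquad Y(t)=\sum_{m>b}(m-b)H_m(t).
$$
The total size of these clusters is $S^+(t)=bJ(t)+Y(t)$. All estimates in this step are uniform over $|t-\tau|\le\sqrt\tau\log\tau$.

Since $\sqrt\tau\log\tau=o(\Delta)$, Poisson tail bounds show that Lemma 8 applies to $X_m=H_{b+m}(t)$ with $L=\Delta$, along any sequence of such $t$. With $u=t-b$, they also give
$$
\mathbb EJ(t)=\theta u+o(1),\qquad\mathbb EY(t)=\frac\theta2(u^2+u+t)+o(1)=\frac\theta2(u^2+\tau)+o(\tau).
$$
Define
$$
a_j=bj+\frac{j^2}{2\theta}+\frac{\theta\tau}2,\qquad\xi=\frac{j-\theta u}{\sqrt{\theta\Delta}},\qquad\zeta=\frac{n-a_j}{\sqrt{\theta\Delta^3}},\qquad g_t(j,n)=\frac{\phi(\xi,\xi+\zeta)}{\theta\Delta^2}.
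$$
For bounded $\xi$, using $\Delta^{3/2}\asymp\tau$, we have
$$
n-bj-\mathbb EY(t)=n-a_j+\frac{(j-\theta u)(j+\theta u)}{2\theta}+o(\tau)=\sqrt{\theta\Delta^3}\,\bigl(\zeta+\xi+o(1)\bigr).
$$
So on any fixed box $|\xi|,|\zeta|\le B$, Lemma 8 gives
$$
P(J(t)=j,\,S^+(t)=n)=g_t(j,n)+o(\Delta^{-2}).
$$

The box contains $O(\Delta^2)$ pairs $(j,n)$. By Riemann sums, for large $B$ the mass of $g_t$ in the box is close to one and its mass outside is small. The same must then hold for the true probabilities. Therefore
$$
\varepsilon_N:=\sup_t\sum_{j\ge0,\,n\in\mathbb Z}\bigl|P(J(t)=j,\,S^+(t)=n)-g_t(j,n)\bigr|\longrightarrow0 . \tag{17}
$$

*Step 2: the likelihood ratio.* Choose $C_N\to\infty$ with $C_N\le\log\tau$ and $C_N\varepsilon_N\to0$. Let $I=[\tau-C_N\sqrt\tau,\ \tau+C_N\sqrt\tau]$.

Use a superscript $b$ for the first $b$ coordinates of a vector, and let $\nu$ be the law of $(Z_1,\dots,Z_b)$. For $h\in\mathbb Z_{\ge0}^b$, write $\|h\|=\sum_mmh_m$. By (13),
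$$
P(\boldsymbol H_N^b=h)=\int_0^\infty\mathbb E\bigl[(K(t)+\theta)\,\mathbf 1\{\boldsymbol H^b(t)=h,\ S^+(t)=N-\|h\|\}\bigr]dt .
$$
We make four successive changes to the right side. For each, the absolute error summed over $h$ is $o(1)$.

1. Restrict the integral to $I$. The error is $P(T_{N+1}\notin I)$, which tends to zero by (14).

2. Replace $K(t)+\theta$ by $\theta\tau$. On the event that they differ by at most $\tau^{3/4}$, the relative error is $O(\tau^{-1/4})$, and the total mass is at most one. The complementary event contributes $O(e^{-c\sqrt\tau})$, because $K(t)$ is Poisson with mean $\theta t$. By independence, the integrand is now
$$\theta\tau\,P(\boldsymbol H^b(t)=h)\,P(S^+(t)=N-\|h\|).$$

3. Replace $P(\boldsymbol H^b(t)=h)$ by $\nu(h)$. The total variation distance between these laws is at most
$$\sum_{m\le b}(\theta-\lambda_m(t))\le\theta bP(\Pi_t<b)=O(e^{-c\tau^{1/3}}).$$
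This remains $o(1)$ after multiplication by $\theta\tau|I|$.

4. Replace $P(S^+(t)=n)$ by $\sum_{j\ge0}g_t(j,n)$. By (16) and (17), the error is at most $\theta\tau|I|\,\varepsilon_N\max_nP(W=n)=O(C_N\varepsilon_N)$.

The resulting expression is $\nu(h)\,r_N(N-\|h\|)$, where
$$
r_N(n)=\sum_{j\ge0}\theta\tau\int_Ig_t(j,n)\,dt .
$$
Since $d_N(b)=\sum_h\bigl(\nu(h)-P(\boldsymbol H_N^b=h)\bigr)_+$, we obtain
$$
d_N(b)=\mathbb E\bigl(1-r_N(N-W)\bigr)_++o(1). \tag{18}
$$

*Step 3: evaluating the ratio.* The difference of the two coordinates under $\phi$ has variance $1/3$. So $\int\phi(\xi,\xi+\zeta)\,d\xi=\varphi_{1/3}(\zeta)$, and changing variables from $t$ to $\xi$ gives
$$
\theta\tau\int_{\mathbb R}g_t(j,n)\,dt=\varphi_{v_N}\Bigl(\frac{n-a_j}\tau\Bigr). \tag{19}
$$
Allowing real indices in $a_j$, we have
$$
n_0:=N-\mathbb EW=\frac\theta2(\tau^2-b^2-b)=a_{\theta\Delta}+O(\tau).
$$

Fix $B$ and consider integers $n$ with $|n-n_0|\le B\tau^{3/2}$. Let $i$ be the integer with $a_i\le n<a_{i+1}$. The map $j\mapsto a_j$ has slope at least $b$ on $[0,\infty)$, so $i=\theta\Delta+O(\sqrt\tau)$. It follows that $a_{i+l}-a_i=l\tau+o(\tau)$ for each fixed integer $l$.

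Take $j=i+l$ with $l$ fixed. As $t$ ranges over $I$, the variable $\xi$ covers an interval whose endpoints tend to $\pm\infty$, because $C_N\to\infty$. Hence the $j$th term of $r_N(n)$ equals (19) up to $o(1)$.

Every term of $r_N(n)$ is bounded by (19), and $|n-a_j|\ge(|j-i|-1)b$. So the terms with large $|j-i|$ have a uniformly small sum. We conclude that, uniformly for $|n-n_0|\le B\tau^{3/2}$,
$$
r_N(n)=\rho_v\Bigl(\frac{n-a_i}\tau\Bigr)+o(1).
$$

Each block $[a_i,a_{i+1})$ in this range contains $\tau(1+o(1))$ integers, whereas $W$ has standard deviation of order $\tau^{3/2}$. By Lemma 8, $P(N-W=n)$ is constant on each block up to a uniform factor $1+o(1)$. The conditional mean of $(1-r_N(N-W))_+$ on each block therefore converges, uniformly, to
$$
\int_0^1(1-\rho_v(x))_+\,dx=D(v).
$$
By Chebyshev's inequality, these blocks carry probability $1-O(B^{-2})$. Letting $B\to\infty$ in (18) gives $d_N(b)\to D(v)$.

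*Step 4: all values of $b$.* The function $D$ is continuous on $(0,\infty)$. It tends to $1$ as $v\to0$, because $\rho_v$ then concentrates at the integers. The Fourier series
$$
\rho_v(x)=1+2\sum_{l\ge1}e^{-2\pi^2l^2v}\cos(2\pi lx)
$$
shows that $D(v)>0$ for finite $v$ and that $D(v)\to0$ as $v\to\infty$.

The distance $d_N(b)$ is nondecreasing in $b$. Comparison with the sequences already treated therefore shows that $d_N(b)\to1$ when $v_N\to0$, and that $d_N(b)\to0$ when $v_N\to\infty$.

For any sequence $b_N$, every subsequence has a further subsequence along which $v_N$ converges in $[0,\infty]$. This gives the uniform statement. Finally, $d_N(b)\to0$ exactly when $v_N\to\infty$, that is, when $(\tau-b)/N^{1/3}\to\infty$. ∎
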